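\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algpseudocode,algorithm,float}

\newcommand{\braces}[1]{\left\{ #1 \right\}}
\newcommand{\norm}[1]{\| #1 \|}
\newcommand{\conv}{\operatorname{conv}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short convergence proof for a parallelizable augmented Lagrangian method applied to non-convex-constrained problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained convergence proof for SDM-GS-ALM, the augmented Lagrangian method of Boland, Christiansen, Dandurand, Eberhard and Oliveira, under the original hypotheses. The multipliers converge to a dual solution, and every primal limit point solves the convexified problem. The proof follows one number, the gap between the augmented Lagrangian and the current lower bound. This gap obeys a single recursion through serious and null steps alike, so the inner method needs no convergence theory of its own. Beyond compactness, only weak duality and the gradient inequality are used. The original statement also implies that multipliers which once become optimal are eventually constant. We prove this for affine objectives and show that it is false for a quadratic one. The argument extends to penalty parameters that converge to a positive value.
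\end{abstract}

\section{Introduction and Background}

We study the convergence of a dual method for the problem
\begin{equation}\label{P}
\min_{x,z}\braces{f(x) : Qx=z,\ x\in X,\ z\in Z}.
\end{equation}
Throughout, $f:\mathbb{R}^n\to\mathbb{R}$ is convex and continuously differentiable, $Q\in\mathbb{R}^{q\times n}$, the set $X\subset\mathbb{R}^n$ is nonempty and compact, and $Z\subseteq\mathbb{R}^q$ is a linear subspace. Norms are Euclidean and gradients are row vectors. Passing to the compact set $\conv(X)$ and relaxing $Qx=z$ leads to the dual problem
\begin{equation}\label{Dual}
\zeta^{CLD}:=\max_{\omega\in Z^\perp}\phi^C(\omega),\qquad
\phi^C(\omega):=\min_x\braces{f(x)+\omega^\top Qx : x\in\conv(X)},
\end{equation}
whose primal counterpart is
\begin{equation}\label{Primal}
\min_{x,z}\braces{f(x) : Qx=z,\ x\in\conv(X),\ z\in Z}.
\end{equation}
If $\omega\in Z^\perp$ and $(x,z)$ is feasible for~\eqref{Primal}, then $\omega^\top Qx=0$. This gives weak duality:
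\begin{equation}\label{Weak}
\phi^C(\omega)\le\zeta^{CLD}\le f(x).
\end{equation}

Boland, Christiansen, Dandurand, Eberhard and Oliveira~\cite{BCDEO} solve~\eqref{Dual} by an algorithm called SDM-GS-ALM. It combines the augmented Lagrangian (AL) method with the simplicial decomposition method (SDM), block Gauss-Seidel (GS) passes, and a serious step condition taken from proximal bundle methods. Two features separate it from a classical bundle method.
\begin{description}
\item[Inexact master problems:] The AL is not minimized jointly in $(x,z)$, even over the current inner approximation of $\conv(X)$. An iteration may consist of one GS pass.
\item[Inexact dual values:] For nonlinear $f$, the algorithm sees only a lower bound on $\phi^C$, obtained by linearizing $f$.
\end{description}

The main result of~\cite{BCDEO} is its Proposition~4. (All statements and numbers quoted from~\cite{BCDEO} refer to the 2017 arXiv version.) It assumes that~\eqref{Dual} has an optimal solution, and asserts that the primal iterates have limit points, all optimal for~\eqref{Primal}. For the multipliers it gives two alternatives: they are eventually fixed at an optimal point, or they are never optimal but converge to an optimal point. We prove the primal assertion and the convergence of the multipliers to an optimal point in full generality. Read literally, the alternatives also rule out a run that visits an optimal multiplier and then leaves it forever. We prove that such runs do not occur for affine $f$, and exhibit one for quadratic $f$. For general $f$ the alternatives hold with ``never optimal'' read as ``never certified optimal by the algorithm's lower bound''.

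The proof in~\cite{BCDEO} rests on seven lemmas and three earlier propositions. It first shows that the inner SDM-GS iteration converges for a fixed multiplier, using an Armijo rule and gradient related directions. A continuity argument then shows that runs of null steps are finite at nonoptimal multipliers. The subsequence of serious steps is analyzed next, and the conclusions are carried back to the null steps. Primal optimality is obtained through Sion's minimax theorem.

The closest later work known to us is that of Liao and Zheng~\cite{LZ25}. They treat a linear objective, exact minimization over the inner approximation, and exact dual values. Their asymptotic result (Theorem~3) is deduced from two substantial theorems: Rockafellar's theorem on the inexact AL method~\cite{Rock76}, and the bound of D\'iaz and Grimmer~\cite{DG} on the number of null steps. The division into an inner and an outer analysis is also kept in~\cite{LZ26}. Primal recovery in bundle methods with inexact evaluations goes back at least to Kiwiel~\cite{Kiwiel95}.

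Taken one at a time, our estimates have antecedents. Lemma~\ref{LemFejer} is the standard distance estimate for bundle methods; see Chapter~7 of~\cite{Rusz06} and the proof of Proposition~2 in~\cite{BCDEO}. Our gap is the analogue of the model proximal gap used to count null steps in~\cite{DR17,DG}, and Du and Ruszczy\'nski~\cite{DR17} also bound that gap after a serious step of the exact bundle method. Related serious step bounds are Lemmas~1 and~2 of~\cite{LZ25}. Our null step estimate is the descent inequality of the Frank-Wolfe method~\cite{FW56}, which needs only a uniformly continuous gradient~\cite{Xu17}. Null steps are interpreted as Frank-Wolfe steps in~\cite{FS24,Liang24}.

Our contribution is to observe that these estimates survive both kinds of inexactness and combine into one recursion, valid at every iteration. One upper limit then shows that the gap vanishes along the whole sequence. We never have to solve the AL subproblem in the limit, show that a run of null steps ends, or ask whether there are finitely many serious steps. None of the cited results is used in the proofs.

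Section~\ref{Sect2} states the algorithm and two basic estimates. Section~\ref{Sect3} derives the recursion, completes the proof, and then treats penalty updates. Section~\ref{Sect4} gives the example, and Section~\ref{Sect5} concludes.

\section{The AL approximation and its gap}\label{Sect2}

The augmented Lagrangian is
\[
L_\rho(x,z,\omega):=f(x)+\omega^\top Qx+\frac{\rho}{2}\norm{Qx-z}^2 .
\]
Algorithm~\ref{Alg} is Algorithm~3 of~\cite{BCDEO} with its subroutine written out, zero tolerance, and no iteration limit. Its initialization appears here as iteration $k=0$. As in the analysis of~\cite{BCDEO}, the penalty $\rho$ is fixed (until Section~\ref{SectRho}), and the minima over $D$ are taken to exist, as they do when $D$ is closed. Ties may be broken arbitrarily.

\begin{algorithm}[H]
\caption{SDM-GS-ALM~\cite{BCDEO}.\label{Alg}}
\begin{algorithmic}[1]
\State {\bf Input:} $\rho>0$, $\gamma\in(0,1)$, $t_{max}\ge1$, $\omega^{-1}\in Z^\perp$, $z\in Z$, $\emptyset\ne D\subseteq\conv(X)$
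\For{$k=0,1,2,\dots$}
  \For{$t=1,\dots,t_{max}$}
    \State $x\gets$ a minimizer of $L_\rho(\cdot,z,\omega^{k-1})$ over $D$
    \State $z\gets$ the minimizer of $L_\rho(x,\cdot,\omega^{k-1})$ over $Z$
  \EndFor
  \State $(x^k,z^k)\gets(x,z)$, \ $r^k\gets Qx^k-z^k$, \ $\hat\phi^k\gets L_\rho(x^k,z^k,\omega^{k-1})+\frac{\rho}{2}\norm{r^k}^2$
  \State choose $\hat x^k\in\argmin_y\braces{\nabla_xL_\rho(x^k,z^k,\omega^{k-1})\,y : y\in X}$
  \State $d^k\gets\hat x^k-x^k$, \ $\Gamma^k\gets-\nabla_xL_\rho(x^k,z^k,\omega^{k-1})\,d^k$
  \State choose a new $D$ with $\braces{x^k+\alpha d^k:\alpha\in[0,1]}\subseteq D\subseteq\conv(X)$
  \State {\bf if} $k\ge1$ and $\hat\phi^k\le\check\phi^{k-1}$ {\bf then return} $(x^k,z^k,\omega^{k-1},\check\phi^{k-1})$
  \If{$k=0$ or $\Gamma^k\le(1-\gamma)(\hat\phi^k-\check\phi^{k-1})$}\label{LineSSC}
    \State $\omega^k\gets\omega^{k-1}+\rho r^k$, \ $\check\phi^k\gets\hat\phi^k-\Gamma^k$ \Comment{serious step}
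  \Else
    \State $\omega^k\gets\omega^{k-1}$, \ $\check\phi^k\gets\check\phi^{k-1}$ \Comment{null step}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Line~\ref{LineSSC} is the ratio test $(\hat\phi^k-\Gamma^k-\check\phi^{k-1})/(\hat\phi^k-\check\phi^{k-1})\ge\gamma$ of~\cite{BCDEO}, with its positive denominator cleared. Since $z^k$ is the orthogonal projection of $Qx^k$ onto $Z$, every $r^k$, and hence every $\omega^k$, lies in $Z^\perp$. We use without comment that $\omega^\top Qx^k=\omega^\top r^k$ for $\omega\in Z^\perp$.

Assume from now on that~\eqref{Dual} has an optimal solution. For $k\ge1$, define the \emph{gap}
\[
g^k:=L_\rho(x^k,z^k,\omega^{k-1})-\check\phi^{k-1}.
\]
The first lemma shows that the gap controls infeasibility, and translates the serious step condition into bounds on the gap.

\begin{lemma}\label{LemGap}
We have $\check\phi^k\le\phi^C(\omega^k)$ for $k\ge0$, with equality if $f$ is affine. For $k\ge1$,
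\begin{align}
\tfrac{\rho}{2}\norm{r^k}^2&\le g^k, \label{Res}\\
\gamma g^k&\le\check\phi^k-\check\phi^{k-1} &&\text{if step $k$ is serious,}\label{Ser}\\
(1-\gamma)g^k&\le\Gamma^k &&\text{if step $k$ is null.}\label{Null}
\end{align}
\end{lemma}
\begin{proof}
At a serious step, the convex function $x\mapsto f(x)+(\omega^k)^\top Qx$ has value $\hat\phi^k$ and gradient $\nabla_xL_\rho(x^k,z^k,\omega^{k-1})$ at $x^k$. Its linearization at $x^k$ therefore has minimum $\hat\phi^k-\Gamma^k=\check\phi^k$ over $X$, and so also over $\conv(X)$. This proves the first claim, since a null step changes neither side.

In particular $\check\phi^{k-1}\le f(x^k)+(\omega^{k-1})^\top Qx^k$, which is~\eqref{Res}. Inequalities~\eqref{Ser} and~\eqref{Null} follow from the two outcomes of Line~\ref{LineSSC}, because $g^k\le\hat\phi^k-\check\phi^{k-1}$.
\end{proof}

\begin{remark}\label{RemStop}
If the algorithm stops at iteration $k$, then $g^k+\frac{\rho}{2}\norm{r^k}^2\le0$, so $r^k=0$ and $g^k=0$ by~\eqref{Res}. Thus $f(x^k)=\check\phi^{k-1}\le\phi^C(\omega^{k-1})$. By~\eqref{Weak}, the returned points are optimal and the returned bound is $\zeta^{CLD}$. We regard such a run as repeating its output forever. Lemmas~\ref{LemFejer} and~\ref{LemRec} concern runs that do not stop.
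\end{remark}

By Lemma~\ref{LemGap}, the bounds $\check\phi^k$ are nondecreasing and have a limit $\bar\phi\le\zeta^{CLD}$. Their increments pay for any movement of the multiplier away from a dual solution.

\begin{lemma}\label{LemFejer}
For each optimal solution $\omega^*$ of~\eqref{Dual}, the sequence
\[
E^k(\omega^*):=\norm{\omega^k-\omega^*}^2+\frac{2\rho}{\gamma}\bigl(\zeta^{CLD}-\check\phi^k\bigr)
\]
is nonincreasing. Consequently, $\braces{(x^k,z^k,\omega^k)}$ and $\braces{g^k}$ are bounded.
\end{lemma}
\begin{proof}
A null step leaves $E^k$ unchanged. At a serious step $k\ge1$, expanding the square gives
\[
\norm{\omega^k-\omega^*}^2-\norm{\omega^{k-1}-\omega^*}^2
=2\rho\bigl[L_\rho(x^k,z^k,\omega^{k-1})-f(x^k)-(\omega^*)^\top Qx^k\bigr]\le2\rho g^k,
\]
since $f(x^k)+(\omega^*)^\top Qx^k\ge\zeta^{CLD}\ge\check\phi^{k-1}$. Now apply~\eqref{Ser}. Boundedness follows from $\norm{\omega^k-\omega^*}^2\le E^0(\omega^*)$, $x^k\in\conv(X)$ and $\norm{z^k}\le\norm{Qx^k}$.
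\end{proof}

\section{Main convergence result}\label{Sect3}

After a serious step, the gap is at most a multiple of the increase in the lower bound. After a null step, it contracts up to a small error. The order in which the two kinds of step occur is therefore irrelevant.

\begin{lemma}\label{LemRec}
We have $\lim_{k\to\infty}g^k=0$.
\end{lemma}
\begin{proof}
Let $k\ge1$. The first $x$ update of iteration $k+1$ minimizes over a set containing the segment from $x^k$ to $\hat x^k$, and the later updates do not increase $L_\rho(\cdot,\cdot,\omega^k)$. Hence
\begin{equation}\label{Descent}
g^{k+1}\le L_\rho(x^k+\alpha d^k,z^k,\omega^k)-\check\phi^k\qquad\text{for all }\alpha\in[0,1].
\end{equation}
If step $k$ is serious, take $\alpha=0$. By $\check\phi^k\ge\check\phi^{k-1}$, \eqref{Res} and~\eqref{Ser},
\[
g^{k+1}\le g^k+\rho\norm{r^k}^2\le3g^k\le\frac{3}{\gamma}\bigl(\check\phi^k-\check\phi^{k-1}\bigr).
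\]
If step $k$ is null, expand the square in~\eqref{Descent} and use the gradient inequality $f(x+\alpha d)\le f(x)+\alpha\nabla f(x+\alpha d)\,d$. This gives $g^{k+1}\le g^k-\alpha\Gamma^k+\alpha\eta(\alpha)$, where
\[
\eta(\alpha):=\max_{x,\;x+d\,\in\,\conv(X)}\braces{\bigl[\nabla f(x+\alpha d)-\nabla f(x)\bigr]d+\frac{\rho\alpha}{2}\norm{Qd}^2}\ge0 .
\]
In view of~\eqref{Null}, every $k\ge1$ and $\alpha\in(0,1]$ therefore satisfy
\begin{equation}\label{Rec}
g^{k+1}\le\max\braces{\frac{3}{\gamma}\bigl(\check\phi^k-\check\phi^{k-1}\bigr),\ \bigl(1-(1-\gamma)\alpha\bigr)g^k+\alpha\eta(\alpha)}.
\end{equation}
The first entry tends to zero. So $G:=\limsup_k g^k\in[0,\infty)$ satisfies $G\le(1-(1-\gamma)\alpha)G+\alpha\eta(\alpha)$, that is, $(1-\gamma)G\le\eta(\alpha)$. Since $\nabla f$ is uniformly continuous on the compact set $\conv(X)$, we have $\eta(\alpha)\to0$ as $\alpha\downarrow0$. Hence $G=0$.
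\end{proof}

\begin{proposition}\label{PropMain}
Suppose that~\eqref{Dual} has an optimal solution. In every run of Algorithm~\ref{Alg}, the multipliers $\omega^k$ converge to an optimal solution $\bar\omega$ of~\eqref{Dual}, and $\check\phi^k\to\zeta^{CLD}$. The sequence $\braces{(x^k,z^k)}$ has limit points, and all of them are optimal for~\eqref{Primal}. Moreover, either
\begin{enumerate}
\item $\omega^k=\bar\omega$ and $\check\phi^k=\zeta^{CLD}$ for all large $k$; or
\item $\check\phi^k<\zeta^{CLD}$ for all $k$, which for affine $f$ means that no $\omega^k$, $k\ge0$, is optimal.
\end{enumerate}
\end{proposition}
\begin{proof}
Remark~\ref{RemStop} covers a run that stops. Otherwise, by Lemma~\ref{LemFejer}, limit points $(\bar x,\bar z)$ exist, and each extends to a limit point $(\bar x,\bar z,\bar\omega)\in\conv(X)\times Z\times Z^\perp$ of $\braces{(x^k,z^k,\omega^{k-1})}$. By Lemma~\ref{LemRec} and~\eqref{Res}, we have $Q\bar x=\bar z$ and $f(\bar x)=L_\rho(\bar x,\bar z,\bar\omega)=\bar\phi$. Passing to the limit in $\check\phi^{k-1}\le f(x)+(\omega^{k-1})^\top Qx$, for each fixed $x\in\conv(X)$, gives
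\[
f(\bar x)=\bar\phi\le\phi^C(\bar\omega).
\]
By~\eqref{Weak}, both $(\bar x,\bar z)$ and $\bar\omega$ are optimal, and $\bar\phi=\zeta^{CLD}$. Lemma~\ref{LemFejer} now applies with $\omega^*=\bar\omega$. The nonincreasing sequence $E^k(\bar\omega)$ has a subsequence tending to zero, so $\omega^k\to\bar\omega$.

Finally, a serious step $k\ge1$ raises the bound by at least $\gamma(\hat\phi^k-\check\phi^{k-1})>0$, so none can occur once the bound equals $\zeta^{CLD}$. This gives the two alternatives. For affine $f$, recall from Lemma~\ref{LemGap} that $\check\phi^k=\phi^C(\omega^k)$.
\end{proof}

\subsection{Penalty updates}\label{SectRho}

The algorithm of~\cite{BCDEO} has an optional update of $\rho$ that is not analyzed there. Section~4 of that paper anticipates that a varying penalty should settle at a positive value for the analysis to remain valid. Some restriction is needed, since summable penalties move the multiplier only a bounded distance, however far away it starts. Recursion~\eqref{Rec} tolerates vanishing errors, which gives the following extension.

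\begin{proposition}\label{PropRho}
Let iteration $k$ use a penalty $\rho_k\in[\rho_{\min},\rho_{\max}]\subset(0,\infty)$. If there are infinitely many null steps, assume that $\max\braces{\rho_{k+1}-\rho_k,0}\to0$ as $k\to\infty$ through them. Then Proposition~\ref{PropMain} remains true. In particular, it is true whenever the positive penalties $\rho_k$ have a positive limit.
\end{proposition}
\begin{proof}
Define $g^k$ with $\rho_k$, and define $E^k$ and $\eta$ with $\rho_{\max}$. Lemma~\ref{LemGap} and Remark~\ref{RemStop} hold with $\rho_k$ in place of $\rho$. Lemma~\ref{LemFejer} holds because $2\rho_kg^k\le2\rho_{\max}g^k$. Inequality~\eqref{Descent} holds with $\rho_{k+1}$, and rewriting it with $\rho_k$ adds the term
\[
\tfrac12(\rho_{k+1}-\rho_k)\norm{r^k+\alpha Qd^k}^2 .
\]
At a serious step, where $\alpha=0$, this term is at most $(\rho_{\max}/\rho_{\min})g^k$ by~\eqref{Res}, which only changes the constant $3$ in~\eqref{Rec}. Along the null steps its positive part tends to zero, since $r^k$ and $d^k$ are bounded. The inequality for $G$ is thus unchanged, and $g^k\to0$. Then $r^k\to0$ because $\rho_k\ge\rho_{\min}$, and the proof of Proposition~\ref{PropMain} applies.
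\end{proof}

\section{An example with a nonlinear objective}\label{Sect4}

We show that the word ``affine'' cannot be removed from the second alternative of Proposition~\ref{PropMain}. Take
\[
f(x)=\tfrac12\norm{x}^2,\qquad Q=[\,1\ \ 0\,],\qquad Z=\braces{0},\qquad X=\braces{a,b,c}\subset\mathbb{R}^2,
\]
with $a=(1,0)$, $b=(-1,1)$ and $c=(0,-1)$. The origin is interior to $\conv(X)$, so $\phi^C(\omega)<0=\phi^C(0)$ for $\omega\ne0$. Thus $0$ is the only dual solution.

Run Algorithm~\ref{Alg} with $\rho=3$, $\gamma=1/4$, $\omega^{-1}=-6$, any $t_{max}$, and initially $D=\braces{a}$. Use the update $D\gets\conv(D\cup\{x^k,\hat x^k\})$ recommended in~\cite{BCDEO}. Table~\ref{Tab} lists the first three iterations. All three are serious, and all minimizers in them are unique.

\begin{table}[H]
\centering
\begin{tabular}{|c|cccc|cc|}
\hline
$k$ & $x^k$ & $\hat x^k$ & $\hat\phi^k$ & $\Gamma^k$ & $\omega^k$ & $\check\phi^k$\\
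\hline
$0$ & $a$ & $a$ & $-5/2$ & $0$ & $-3$ & $-5/2$\\
$1$ & $a$ & $b$ & $1/2$ & $2$ & $0$ & $-3/2$\\
$2$ & $(1/17,\,8/17)$ & $c$ & $71/578$ & $12/17$ & $3/17$ & $-337/578$\\
\hline
\end{tabular}
\caption{The multiplier is optimal at $k=1$, while its lower bound is not.\label{Tab}}
\end{table}

From then on $D=\conv(X)$, so for $k\ge3$ the point $x^k$ minimizes $L_\rho(\cdot,0,\omega^{k-1})$ over $\conv(X)$. Suppose that $\omega^k=0$ for some $k\ge3$, and take the least such $k$. Then $\omega^{k-1}\ne0$, so step $k$ is serious and $\nabla_xL_\rho(x^k,0,\omega^{k-1})=\nabla f(x^k)$. Hence $x^k$ minimizes $f$ over $\conv(X)$. This forces $x^k=0$ and $\omega^{k-1}=\omega^k=0$, a contradiction.

So $\omega^1$ is optimal and no later multiplier is. By Remark~\ref{RemStop}, the run never stops. It satisfies neither alternative of Proposition~4 in~\cite{BCDEO} as literally worded, although $\omega^k\to0$ by Proposition~\ref{PropMain}.

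\section{Conclusion and future work}\label{Sect5}

The primal and dual convergence of SDM-GS-ALM follows from one monotone quantity, $E^k$, and one recursion for the gap. The GS passes enter the proof only through inequality~\eqref{Descent} and the fact that $z^k$ is the projection of $Qx^k$ onto $Z$. Any other update in $\conv(X)\times Z$ with these two properties may replace them.

Two questions are not treated here. One is to extract from~\eqref{Rec} a sharp bound on the total number of iterations when $\nabla f$ is Lipschitz continuous. The other, raised in~\cite{BCDEO}, is how inaccurately the linear subproblems over $X$ may be solved.

\end{document}
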